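# Sharp lower bounds for stable reformulations of state-constrained control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altarovici, Bokanowski and Zidani described the epigraph of a state-constrained value function, without controllability assumptions, by a Lipschitz continuous function of one more variable. We ask whether a smaller description exists. We study the worst-case error of deterministic methods that evaluate continuous functionals of the data, in $R$ adaptive rounds of $k_1,\dots,k_R$ functionals, and process the results arbitrarily. Put $P=\prod_r(k_r+1)$. For a box constraint and values in $[0,1]$, the least error at one point is exactly $1/(2P)$, and it is attained by multisection in the supplementary variable. For a 1-Lipschitz value function at the initial time on the unit cube of $\mathbb R^d$, $d\ge2$, the least error has order $P^{-1/(d+1)}$, in $L^1$ and in the uniform norm. Without adaptivity, accuracy $\varepsilon$ thus takes of the order of $\varepsilon^{-(d+1)}$ numbers, whereas $\varepsilon^{-d}$ suffice without constraints. The data in this lower bound are uniformly smooth when the horizon is at least of order $\log P$. For autonomous discounted problems with value functions of smoothness $s$, we obtain the sharp order $P^{-s/(d+s)}$ on compact constraint sets of positive measure containing no segment in a given coordinate direction.

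**Mathematics Subject Classification.** 49L25, 49J15, 41A46, 65Y20.

**Keywords.** State constraints, Hamilton-Jacobi equations, level-set approach, nonlinear widths, Borsuk-Ulam theorem.

## 1. Introduction

Let $T>0$ and let $\mathcal K\subset\mathbb R^d$ be closed. We consider the control system

$$\dot y(\tau)=f(\tau,y(\tau),\alpha(\tau)),\qquad y(t)=x,$$

with cost $J(t,x,\alpha)=\int_t^T\ell(\tau,y(\tau),\alpha(\tau))\,d\tau+\varphi(y(T))$, and the value function

$$\vartheta(t,x)=\inf\{J(t,x,\alpha)\ :\ y(\tau)\in\mathcal K\text{ for all }\tau\in[t,T]\}.\tag{1.1}$$

Under an inward [14] or outward [9] pointing condition, $\vartheta$ is characterized by a Hamilton-Jacobi equation in $(t,x)$. Without such a condition it may be discontinuous, both in $x$ and in the data. Its epigraph can still be studied by viability theory [3, 7].

Building on problems with a maximum cost [4, 5], Altarovici, Bokanowski and Zidani [1] introduced

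$$w^g(t,x,z)=\inf_\alpha\ \Big(J(t,x,\alpha)-z\Big)\vee\max_{\tau\in[t,T]}g(y(\tau)),\tag{1.2}$$

where $g$ is Lipschitz continuous and $\mathcal K=\{g\le0\}$. This function is locally Lipschitz continuous, solves a well-posed Hamilton-Jacobi equation, and describes the epigraph of $\vartheta$ exactly. We refer to [6] for a survey, to [12] for a grid-free approach under additional structure, and to [11] for budget variables in multiobjective problems.

The price is the variable $z$, a point raised at the end of Section 3 of [1]. It is natural to hope for a better construction, such as a finite system of well-posed equations in $(t,x)$, or a fixed compressed representation of $w^g$. Such constructions produce numbers that depend continuously on the data. We use only this property, and we determine how many numbers are needed. The numbers may be requested in $R$ rounds of sizes $k_1,\dots,k_R$, and the relevant quantity is

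$$P=(k_1+1)\cdots(k_R+1).$$

Our results, for value functions with values in $[0,1]$, are the following.

* **One point** (Theorem 3.1). For $\mathcal K=[0,1]^d$, the least worst-case error for $\vartheta(0,x)$ is exactly $1/(2P)$. Thus $k$ equally spaced slices of $w^g$ are optimal among all families of $k$ stable auxiliary functions of $(t,x)$ that are read pointwise.
* **The function $\vartheta(0,\cdot)$** (Theorems 4.1 and 4.3). For $\mathcal K=[0,1]^d$, $d\ge2$, and 1-Lipschitz value functions, the least error has order $P^{-1/(d+1)}$. In one round, a full grid for $w^g(0,\cdot,\cdot)$ is therefore optimal up to a constant. The lower bound holds for every $T$, and for uniformly smooth data if $T\ge C\log P$.
* **Infinite horizon** (Theorem 5.1). For value functions of smoothness $s$, the order is $P^{-s/(d+s)}$, with autonomous and uniformly smooth data. Here $\mathcal K$ is any compact subset of the cube that has positive measure and contains no vertical segment.

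For a box, a fixed horizon and uniformly smooth data together, we obtain a weaker bound for the whole function (Proposition 5.2). The sharp exponent in that case remains open.

Lower bounds for Hamilton-Jacobi equations usually measure the size of a set of solutions, for instance by its entropy [2]. Such arguments cannot give our results. Bounded Lipschitz functions have entropy of order $\varepsilon^{-d}$ and are described by $\varepsilon^{-d}$ continuous parameters, and the value functions in Theorem 3.1 are even constant on $\mathcal K$. The extra factor $1/\varepsilon$ comes instead from chains of about $1/\varepsilon$ successive jumps of the value under arbitrarily small changes of the dynamics.

Continuous functionals and the Borsuk-Ulam theorem were used to bound nonlinear widths by DeVore, Howard and Micchelli [8]. Krieg, Novak and Ullrich [10] found that adaptive continuous functionals can be exponentially more efficient than nonadaptive ones. Ullrich [15] proved a Borsuk-Ulam theorem for them, which we adapt to rounds of arbitrary size. The optimality of bisection for locating a zero from linear functionals is due to Sikorski [13]. We know of no earlier lower bound on the size of a stable reformulation of (1.1).

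Section 2 fixes the setting. Section 3 treats the value at one point, Section 4 the whole value function, and Section 5 the infinite horizon. The topological tool is proved in Appendix A.

## 2. Problem formulation

### 2.1. The control problem and the auxiliary value function

Throughout, $|\cdot|$ is the maximum norm, $e_1,\dots,e_d$ is the canonical basis, and $y=(y',y_d)$. Controls are measurable with values in a compact set $\mathcal A$. A *problem* is a triple $(f,\ell,\varphi)$ satisfying the assumptions of [1]:

**(A1)–(A2)** $f$ and $\ell$ are continuous, and Lipschitz continuous in $(t,x)$ uniformly in $a\in\mathcal A$;

**(A3)** $\varphi$ is Lipschitz continuous;

**(A4)** $\{(f(t,x,a),-\ell(t,x,a)):a\in\mathcal A\}$ is convex for every $(t,x)$.

The objects $T,\mathcal A,\mathcal K,g$ are fixed, and the set of problems carries the topology of uniform convergence. Our upper bounds hold for every $\mathcal A$. All lower bounds use

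$$\mathcal A=\{a=(u,b,c)\in\mathbb R^d\times[0,1]^2\ :\ |u|\le b\}.$$

Since this set is convex, (A4) holds whenever $f$ and $\ell$ are affine in $a$. A trajectory is *admissible* if it stays in $\mathcal K$.

From [1, Theorem 3.1] we use that, under (A1)–(A4),

$$\vartheta(t,x)\le z\iff w^g(t,x,z)\le0.\tag{2.1}$$

Moreover, $w^g(t,x,z)$ is a continuous function of the problem. Indeed, let two problems be at distance $\delta$, and let $L$ be the Lipschitz constant of the first. Trajectories with the same control and starting point are at distance at most $\delta\tau e^{L\tau}$ after time $\tau$. Hence the expressions minimized in (1.2) differ by $O(\delta)$, uniformly in $\alpha$.

### 2.2. Methods based on continuous functionals

**Definition 2.1.** Let $X$ be a topological space and let $k_1,\dots,k_R\ge1$. A *method* on $X$ with *profile* $(k_1,\dots,k_R)$ consists of continuous maps

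$$v_r(\,\cdot\,;\zeta_1,\dots,\zeta_{r-1}):X\to\mathbb R^{k_r},\qquad 1\le r\le R,$$

one for each choice of $\zeta_1\in\mathbb R^{k_1},\dots,\zeta_{r-1}\in\mathbb R^{k_{r-1}}$. The *record* of $\xi\in X$ is the sequence defined by $\zeta_r=v_r(\xi;\zeta_1,\dots,\zeta_{r-1})$. The *output* is an arbitrary function of the record. The *size* of the method is $P=\prod_r(k_r+1)$.

No regularity is required in the previous answers, or in the passage from the record to the output. For a nonadaptive method ($R=1$), the size is one more than the number of functionals.

Point values of $w^g$ are allowed functionals. So are point values or coefficients of the solution of any equation that is stable with respect to $(f,\ell,\varphi)$, and the output of any fixed continuous numerical scheme.

### 2.3. Indistinguishable pairs

The following statement is proved in Appendix A. For $R=1$ it is the Borsuk-Ulam theorem, and for $k_1=\dots=k_R=1$ it is due to Ullrich [15].

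**Proposition 2.2.** *Let $\mathbb S$ be the unit sphere of a real normed space of dimension $N$. Every method on $\mathbb S$ of size $P\le N$ gives the same record to some pair $p,-p$.*

Our examples depend affinely on a matrix $q\in[0,1]^{n\times M}$, and their value functions depend only on which entries of $q$ are positive. The next lemma is common to all of them.

**Lemma 2.3.** *Let $P\le n\lceil M/2\rceil$. For every method of size $P$ on $[0,1]^{n\times M}$ there are two matrices $q,\tilde q$ with the same record, and an index $j\in\{1,\dots,n\}$, such that:*

*(a) in both matrices, all entries of the rows $1,\dots,j-1$ are positive and the rows $j+1,\dots,n$ vanish;*

*(b) the sets $S=\{i:q_{ji}>0\}$ and $\tilde S=\{i:\tilde q_{ji}>0\}$ are disjoint, and $\#(S\cup\tilde S)>M/2$.*

*Proof.* Let $E\subset\mathbb R^M$ consist of the values at $1,\dots,M$ of the polynomials of degree less than $\lceil M/2\rceil$. Its dimension is $\lceil M/2\rceil$, and each nonzero element has more than $M/2$ nonzero entries.

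Let $\mathbb S$ be the unit sphere of $E^n$ for the norm $\sum_{l,i}|p_{li}|$. Define a continuous map $Q:\mathbb S\to[0,1]^{n\times M}$ by

$$Q(p)_{li}=(p_{li})_++\sum_{l'>l}\ \sum_{i'=1}^M|p_{l'i'}|.$$

Apply Proposition 2.2 to the method composed with $Q$. It gives $p\in\mathbb S$ such that $q=Q(p)$ and $\tilde q=Q(-p)$ have the same record. Let $j$ be the index of the last nonzero row of $p$. Then (a) holds. Also $S=\{i:p_{ji}>0\}$ and $\tilde S=\{i:p_{ji}<0\}$, which gives (b). □

We write $\theta_i(q)=\#\{l:q_{li}>0\}$. For the matrices of the lemma,

$$\theta_i(q),\ \theta_i(\tilde q)\in\{j-1,j\}\ \text{ for all }i,\qquad \theta_i(q)\ne\theta_i(\tilde q)\ \text{ for }i\in S\cup\tilde S.\tag{2.2}$$

## 3. The value at one point

### 3.1. Main result

**Theorem 3.1.** *Let $d\ge1$, $T>0$, $\mathcal K=[0,1]^d$ and $x\in\mathcal K$. Consider the problems with $0\le\vartheta(0,x)\le1$. Among all methods with a given profile, the least worst-case error in the approximation of $\vartheta(0,x)$ is*

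$$\frac1{2P}.$$

*It is attained by a method that evaluates only $w^g(0,x,\cdot)$. The lower bound already holds for problems in which $\varphi=0$, the functions $f,\ell$ are smooth, independent of the state and affine in the control, and $\vartheta(0,\cdot)$ is constant on $\mathcal K$.*

We first fix some notation. Let $\rho\in C^\infty(\mathbb R)$ be positive on $(0,1)$, zero elsewhere, and of integral one. Put $\rho_l(t)=\rho(t-l+1)$, and call $[l-1,l]$ the $l$-th *phase*. Given $n$, split $(0,1)$, up to finitely many points, into open intervals $I_1,\dots,I_n$ with $\int_{I_j}\rho=1/n$. Let $\chi_j\in C^\infty(\mathbb R)$ be positive on $I_j$ and zero elsewhere.

*Proof.* Start with the interval $[0,1]$. In round $r$, cut the current interval into $k_r+1$ equal parts and evaluate $w^g(0,x,z)$ at the $k_r$ cutting points. By (2.1), the signs identify a closed part containing $\vartheta(0,x)$. The midpoint of the last interval has error at most $1/(2P)$.

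For the lower bound, we may rescale time so that $T=3$. Take $n=P$ and any $\eta>0$. For $q\in[0,1]^n$ set $\varphi=0$ and

$$f=\rho_1(t)\,u+\rho_2(t)\,e_d+\eta\,c\sum_{j=1}^nq_j\chi_j(t-2)\,e_d,\qquad \ell=\rho_3(t)(1-c).\tag{3.1}$$

An admissible trajectory has $y_d(1)\ge0$ and $y_d(2)=y_d(1)+1\le1$. Hence $y_d(2)=1$. In the third phase $y_d$ is nondecreasing, so it must be constant. Thus $c=0$ almost everywhere on $2+I_j$ whenever $q_j>0$, and the cost is at least $\#\{j:q_j>0\}/n$.

This cost is attained from every $x\in\mathcal K$. Use $u=-x_de_d$ in the first phase, and take $c=1$ on those intervals $2+I_j$ with $q_j=0$, and $c=0$ on the others. Therefore

$$\vartheta(0,\cdot)\equiv\frac{\#\{j:q_j>0\}}{n}\quad\text{on }\mathcal K.$$

The problem depends continuously on $q$. By Lemma 2.3 with $M=1$, every method of size $P$ gives the same output for two problems whose values differ by $1/P$. □

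### 3.2. A particular case: reformulations without a supplementary variable

**Corollary 3.2.** *Let $\mathcal K=[0,1]^d$ and $x\in\mathcal K$. Suppose that functions $W_1,\dots,W_k$ of $(t,x)$ are attached to each problem, and that each $W_l(0,x)$ depends continuously on the problem. Then, for every map $G:\mathbb R^k\to\mathbb R$, there is a problem with $0\le\vartheta(0,x)\le1$ and*

$$\big|G\big(W_1(0,x),\dots,W_k(0,x)\big)-\vartheta(0,x)\big|\ge\frac1{2(k+1)}.$$

*The bound is sharp for $W_l=w^g(\cdot,\cdot,\frac{l}{k+1})$.*

This is the case $R=1$ of Theorem 3.1. In particular, no finite system of stable equations in $(t,x)$ determines $\vartheta$ pointwise for all problems. The same bound applies to any finite family of penalized or regularized value functions that are continuous in the data, however they are combined.

**Remark 3.3.** In high dimension, continuity in the state alone is an obstruction. Let $d\ge3$ and $n=d-1$. In (3.1), replace $u$ by $u_de_d$ and $q_j$ by $\sin y_j$. This gives one fixed problem with

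$$\vartheta(0,x)=\frac{\#\{j<d:x_j>0\}}{d-1}\quad\text{on }[0,1]^d.$$

By Lemma 2.3, no function of $d-2$ continuous functions of $x$ approximates it uniformly with error less than $1/(2(d-1))$. This holds even if these functions are designed for the problem.

## 4. The whole value function

We now ask for $V=\vartheta(0,\cdot)|_{\mathcal K}$, where $\mathcal K\subset[0,1]^d$ is compact. The output may use the whole record in any nonlocal way.

For an integer $s\ge1$, a problem is *of class $s$* if $V$ takes values in $[0,1]$ and extends to a $C^{s-1}$ function on $\mathbb R^d$ whose derivatives of order $s-1$ are 1-Lipschitz. Class 1 thus means that $V$ is 1-Lipschitz with values in $[0,1]$.

### 4.1. What the auxiliary value function achieves

**Theorem 4.1.** *For every compact $\mathcal K\subset[0,1]^d$, every $T>0$ and every profile, there is a method that approximates $V$ uniformly, for all problems of class $s$, with error at most $C(d,s)P^{-s/(d+s)}$. It uses only the values of $w^g(0,\cdot,\cdot)$ at finitely many fixed points.*

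To treat all profiles we need a lemma. As in [10], a search by multisection is followed by a step that identifies one element of a finite set.

**Lemma 4.2.** *Let $u_1,\dots,u_N$ be continuous real functions on $X$. For every profile with $P\ge8(N+1)$, there is a method that determines the set $S=\{\nu:u_\nu>0\}$.*

*Proof.* Replace each $u_\nu$ by its positive part. If $k_R=1$, then $R\ge2$, and we treat the last two rounds as a single round. This divides $P$ by at most two. So we may assume that $k_R\ge2$ and $P\ge4(N+1)$.

The $j$-th largest of the $u_\nu$ is a continuous functional, and it is positive exactly when $\#S\ge j$. Multisection in the first $R-1$ rounds therefore leaves at most

$$\Big\lceil\frac{(N+1)(k_R+1)}{P}\Big\rceil\le\Big\lceil\frac{k_R+1}4\Big\rceil\le\Big\lfloor\frac{k_R}2\Big\rfloor$$

candidates for $\#S$.

For nonempty $A\subset\{1,\dots,N\}$ put $\Delta_A=(\min_Au_\nu-\max_{A^c}u_\nu)_+$, with $\max\emptyset=0$. Label these sets by distinct integers $\iota(A)$. In the last round, for each candidate $j\ge1$, evaluate

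$$\sum_{\#A=j}\Delta_A\qquad\text{and}\qquad\sum_{\#A=j}\iota(A)\Delta_A.$$

At most one set of each cardinality has $\Delta_A>0$. Moreover $\Delta_A=0$ if $\#A>\#S$, and $\Delta_S>0$ if $S\ne\emptyset$. Hence $S$ is empty if the first sum vanishes for every candidate. Otherwise $\#S$ is the largest candidate for which it is positive, and the quotient of the two sums is $\iota(S)$. □

*Proof of Theorem 4.1.* Let $D$ be the dimension of the space of polynomials of degree less than $s$ on $\mathbb R^d$. If $P<24D$, the output $0$ suffices. Otherwise put $m=\lfloor(P/24D)^{1/(d+s)}\rfloor$ and divide the cube into $m^d$ equal closed cells.

On each nonempty intersection of $\mathcal K$ with a cell, take a basis of the restricted polynomials. Choose interpolation points in that intersection that maximize the modulus of the determinant. There are at most $D$ of them, and by Cramer's rule the Lagrange functions are bounded by one there.

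Apply Lemma 4.2 to the functionals $w^g(0,\xi,l/m^s)$, where $\xi$ runs over the interpolation points and $0\le l\le m^s$. Their number $N$ satisfies $8(N+1)\le24Dm^{d+s}\le P$. By (2.1) we learn each $V(\xi)$ to within $m^{-s}$.

By Taylor's formula, $V$ is within $Cm^{-s}$ of a polynomial of degree less than $s$ on each cell. Interpolating the approximate values thus gives an error at most $(1+D)Cm^{-s}+Dm^{-s}$. □

Suppose that the values $V(\xi)$ are themselves continuous in the data, as they are when no constraint is imposed. They can then be evaluated directly, and $O(\varepsilon^{-d/s})$ functionals give accuracy $\varepsilon$ in one round. Theorem 4.1 uses $O(\varepsilon^{-1-d/s})$. We now show that the additional factor can be necessary.

### 4.2. The lower bound for a box constraint

**Theorem 4.3.** *Let $d\ge2$, $\mathcal K=[0,1]^d$ and $T>0$. For every method of size $P$ there is a problem of class 1 for which the error in $L^1(\mathcal K)$ is at least*

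$$\frac{P^{-1/(d+1)}}{3\cdot4^{d+2}}.$$

*One can take $\varphi=0$ and $f,\ell$ smooth and affine in the control. Moreover, for each integer $\kappa\ge1$ there is $C=C(d,\kappa)$ such that, if $T\ge C\log P$, the derivatives of $f$ and $\ell$ of orders $0,\dots,\kappa$ can be taken bounded by $C$.*

The construction forces every admissible trajectory through one of $m^d$ points. These points are then carried to distinct positions on a face of the cube, where each meets its own copy of the last phase of (3.1).

*Proof.* **Step 1: the points.** Let $m=\lceil(2P)^{1/(d+1)}\rceil$, so that $m\le3P^{1/(d+1)}$. Put $n=m$ and $M=m^d$. Then $n\lceil M/2\rceil\ge P$. For $i\in\{0,\dots,m-1\}^d$ define

$$x_i=\frac1m\Big(i+\big(\tfrac14,\dots,\tfrac14\big)\Big)+\frac{i_d}{2m^2}\,e_1.$$

Each coordinate of $mx_i-i$ lies in $[\frac14,\frac34)$. Hence distinct points $x_i$ are at distance at least $1/(2m)$. Their projections $x_i'\in\mathbb R^{d-1}$ are at distance at least $1/(2m^2)$: if two indices differ only in the last entry, the first coordinates of the points separate them.

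Fix a smooth $\psi:\mathbb R^{d-1}\to[0,1]$, supported in the open unit ball and equal to one only at the origin. The functions $\psi_i(y')=\psi(4m^2(y'-x_i'))$ have disjoint supports. Set

$$\Phi=\sum_i(x_i)_d\,\psi_i,\qquad\Psi=1-\sum_i\psi_i.$$

Then $\Phi(x_i')=(x_i)_d$ and $\Psi\ge0$, and $\Psi$ vanishes exactly at the points $x_i'$.

**Step 2: the data.** Let $\Lambda=\lceil2\kappa\log m\rceil$. Fix a smooth compactly supported function $\pi$ with $\pi(y_d)=y_d$ on $[0,1]$. For $q\in[0,1]^{n\times M}$, take $\varphi=0$ and define $f,\ell$ phase by phase.

| Phase $l$ | $f$ | $\ell$ |
|---|---|---|
| $1$ | $\rho_l(t)\,u$ | $\rho_l(t)\,b$ |
| $2,\dots,\Lambda+1$ | $-\rho_l(t)\,\pi(y_d)\,e_d$ | $0$ |
| $\Lambda+2$ | $-\rho_l(t)\,e^{-\Lambda}\Phi(y')\,e_d$ | $0$ |
| $\Lambda+3$ | $\rho_l(t)\,(1+e^{-\Lambda}\Psi(y'))\,e_d$ | $0$ |
| $\Lambda+4$ | $\eta\,c\sum_{j,i}q_{ji}\,\chi_j(t-l+1)\,\psi_i(y')\,e_d$ | $\frac14\rho_l(t)(1-c)$ |

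If $T\ge\Lambda+4$, extend $f$ and $\ell$ by zero. They are smooth and affine in $a$.

The derivatives of $\Phi$ and $\Psi$ up to order $\kappa$ are $O(m^{2\kappa})$, and $e^{-\Lambda}\le m^{-2\kappa}$. Choose $\eta>0$ so small that, in the last phase, $f$ has $C^\kappa$ norm at most one for all $q$. The data are then bounded in $C^\kappa$ by a constant depending only on $d$ and $\kappa$. Also $\Lambda+4\le C(d,\kappa)\log P$.

If $T<\Lambda+4$, rescale time instead. This changes the bounds on the data but not $V$.

**Step 3: the value function.** Consider an admissible trajectory from $x\in\mathcal K$, and let $\xi=y(1)$. After time 1 the component $y'$ stays equal to $\xi'$. Integrating the last component gives

$$y_d(\Lambda+2)=e^{-\Lambda}\big(\xi_d-\Phi(\xi')\big),\qquad y_d(\Lambda+3)=1+e^{-\Lambda}\big(\xi_d-\Phi(\xi')+\Psi(\xi')\big).$$

The first number is nonnegative and the second is at most one. Since $\Psi\ge0$, we obtain $\Psi(\xi')=0$ and $\xi_d=\Phi(\xi')$. Hence $\xi=x_i$ for some $i$, and $y(\Lambda+3)=(x_i',1)$.

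The first phase costs at least $|x-x_i|$, because $|u|\le b$. In the last phase only column $i$ of $q$ acts. As in the proof of Theorem 3.1, this phase costs at least $\theta_i(q)/(4m)$.

Conversely, these two costs are attained for every $i$. The constant control $u=x_i-x$, $b=|u|$ leads to $x_i$ along a segment in $\mathcal K$. Then $y_d$ decreases monotonically to $0$ and increases monotonically to $1$, so the trajectory stays in $\mathcal K$. In the last phase, take $c=1$ exactly on the time intervals with $q_{ji}=0$. Therefore

$$V_q(x)=\min_i\Big(|x-x_i|+\frac{\theta_i(q)}{4m}\Big).\tag{4.1}$$

This function is 1-Lipschitz and satisfies $0\le V_q\le\frac3{4m}+\frac14\le1$. So all these problems are of class 1.

**Step 4: conclusion.** Let $q,\tilde q$ be given by Lemma 2.3. Let $B_i\subset\mathcal K$ be the ball of radius $1/(8m)$ centered at $x_i$. For $x\in B_i$ and $i'\ne i$,

$$|x-x_{i'}|\ge\frac3{8m}\ge|x-x_i|+\frac1{4m}.$$

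By (2.2), the minimum in (4.1) is therefore attained on $B_i$ by the index $i$, for both $q$ and $\tilde q$. Thus $|V_q-V_{\tilde q}|=1/(4m)$ on more than $m^d/2$ disjoint balls, each of volume $(4m)^{-d}$. It follows that

$$\|V_q-V_{\tilde q}\|_{L^1(\mathcal K)}\ge\frac1{2\cdot4^{d+1}m}.$$

The two problems have the same output. For one of them the error is at least $4^{-d-2}/m$. □

**Remark 4.4** (fixed and adaptive representations). In the setting of Theorem 4.3, every nonadaptive representation with continuous coefficients needs of the order of $\varepsilon^{-(d+1)}$ coefficients. The theorem does not exclude the savings expected in [1] from tracking the zero level of $w^g$, since the choice of nodes is then adaptive. It shows that adaptivity is indispensable for such savings: $R$ rounds of $k$ functionals require $(k+1)^R\ge c(d)\,\varepsilon^{-(d+1)}$. The matching adaptive upper bound uses exact real numbers and is not proposed as a practical algorithm.

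**Remark 4.5** (scope). The parameter $\eta$ can be arbitrarily small. The lower bounds therefore persist if the method is also given an approximation of the data with any prescribed positive accuracy. They do rely on the worst-case setting and on the constraint being imposed exactly. They do not concern approximations that allow trajectories to leave $\mathcal K$ by a prescribed tolerance.

## 5. Infinite horizon problem

The data in Section 4 depend on $d+1$ variables, time included. We now show that the additional factor also appears for autonomous data, and for arbitrarily smooth value functions.

Fix $\lambda>0$. A problem is now a time-independent pair $(f,\ell)$ satisfying (A1), (A2) and (A4), with a Lipschitz constant $L<\lambda$. Put $J(x,\alpha)=\int_0^\infty e^{-\lambda t}\ell(y,\alpha)\,dt$, and let $V(x)$ be its infimum over admissible trajectories. By [1, Theorem 4.1(i)], $V(x)\le z$ if and only if

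$$\widetilde w^g(x,z):=\inf_\alpha\ \big(J(x,\alpha)-z\big)\vee\sup_{t\ge0}e^{-\lambda t}g(y(t))\le0.$$

Since $L<\lambda$, the estimate of Section 2.1 shows that $\widetilde w^g(x,z)$ is continuous in the data. The proof of Theorem 4.1 thus applies without change. Problems of class $s$ are defined as before.

**Theorem 5.1.** *Let $d,s\ge1$. Let $\mathcal K\subset[0,1]^d$ be compact, of positive Lebesgue measure $\mu$, and contain no nondegenerate segment parallel to $e_d$. For problems of class $s$ and any profile, the least worst-case error, in $L^1(\mathcal K)$ or in the uniform norm, lies between $c_1P^{-s/(d+s)}$ and $c_2P^{-s/(d+s)}$. The constants $c_1,c_2>0$ depend only on $d,s,\mu$.*

*For any $\kappa$, the lower bound holds on smooth problems with $\ell=\lambda c$ and with $f$ arbitrarily close to $b\,e_d$ in $C^\kappa$.*

An example of such a set is $[0,1]^{d-1}\times\mathcal C$, where $\mathcal C$ is a Cantor set of positive measure.

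*Proof.* Only the lower bound remains. Put $m=\lceil(4P/\mu)^{1/(d+s)}\rceil$ and $n=m^s$. Divide the cube into the cells $Q_i=(i+(0,1)^d)/m$. Keep only the cells in which $\mathcal K$ has measure at least $\mu m^{-d}/2$. The other cells carry at most half of the measure of $\mathcal K$, so the number $M$ of cells kept is at least $\mu m^d/2$. Hence $n\lceil M/2\rceil\ge P$.

Fix a smooth $\beta:\mathbb R^d\to[0,1]$ that is positive on $(0,1)^d$, vanishes elsewhere, and has derivatives of order $s$ bounded by $1/d$. Put $\beta_i(x)=\beta(mx-i)$. Since $\beta$ is positive on the open cube, its integral over subsets of measure at least $\mu/2$ is bounded below by some $c_0=c_0(d,s,\mu)>0$. Thus $\int_{\mathcal K}\beta_i\ge c_0m^{-d}$ for each cell kept.

Let $\omega:\mathbb R\to[0,\infty)$ be smooth and convex, with zero set $(-\infty,0]$. For $q\in[0,1]^{n\times M}$ define

$$B_q(y,c)=\eta\sum_{j,i}q_{ji}\ \omega\Big(\frac{j-1+\beta_i(y)}n-c\Big),\qquad f=\big(b+(1-b)B_q(y,c)\big)e_d,\qquad \ell=\lambda c.\tag{5.1}$$

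Choose $\eta>0$ so small that, for all $q$, we have $B_q\le1$, the Lipschitz constant of $f$ is less than $\lambda$, and $f$ is as close to $b\,e_d$ as required. The image of $\mathcal A$ under $(f,-\ell)$ is

$$\{(v\,e_d,-\lambda c):0\le c\le1,\ B_q(y,c)\le v\le1\}.$$

This set is convex because $B_q$ is convex in $c$. So (A4) holds.

Trajectories move parallel to $e_d$, so every admissible trajectory is constant. The admissible controls from $x\in\mathcal K$ are thus those with $b=0$ and $B_q(x,c)=0$ almost everywhere. Minimizing $c$ gives

$$V_q(x)=\max\Big\{\frac{j-1+\beta_i(x)}n\ :\ q_{ji}>0\Big\},\tag{5.2}$$

with $V_0=0$. If $j^*$ is the last nonzero row of $q$, then

$$V_q=m^{-s}\Big(j^*-1+\sum_{i:\,q_{j^*i}>0}\beta_i\Big).$$

Hence every problem in the family is of class $s$.

Let $q,\tilde q,j,S,\tilde S$ be given by Lemma 2.3. For $i\in S$, formula (5.2) gives $V_q=(j-1+\beta_i)/n$ and $V_{\tilde q}\le(j-1)/n$ on $\mathcal K\cap Q_i$. The same holds for $i\in\tilde S$ with $q$ and $\tilde q$ exchanged. Therefore

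$$\|V_q-V_{\tilde q}\|_{L^1(\mathcal K)}\ge\frac1n\cdot\frac M2\cdot c_0m^{-d}\ge\frac{c_0\mu}4\,m^{-s}.$$

The two problems have the same output, and $m\le2(4P/\mu)^{1/(d+s)}$. This proves the lower bound. □

The same construction gives two results on a fixed finite horizon.

**Proposition 5.2.** *Fix $T>0$ and integers $s,\kappa\ge1$. Consider finite horizon problems of class $s$ whose data are bounded in $C^\kappa$ by a sufficiently large constant depending only on $d,T,\kappa$. Then the worst-case $L^1(\mathcal K)$ error of every method of size $P$ is at least:*

*(i) $c(d,s,\mu)\,P^{-s/(d+s)}$, if $\mathcal K$ is as in Theorem 5.1;*

*(ii) $c(d,s)\,P^{-s/(d-1+s)}$, if $\mathcal K=[0,1]^d$ and $d\ge2$.*

*Proof.* Take $\varphi=0$. For (i), use the dynamics (5.1) and $\ell=c/T$. The value at time zero is again (5.2).

For (ii), rescale time so that $T=3$. Build $B_q$ as above in dimension $d-1$, with all cells of $[0,1]^{d-1}$ kept. Set

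$$f=\Big(\rho_1(t)u_d+\rho_2(t)+\rho_3(t)\big(b+(1-b)B_q(y',c)\big)\Big)e_d,\qquad\ell=\rho_3(t)\,c.$$

Assumption (A4) holds in each phase. As for (3.1), every admissible trajectory is at $(x',1)$ at time 2, and this point can be reached at no cost. In the last phase, admissibility means that $b=0$ and $B_q(x',c)=0$ almost everywhere. So $V(x)=V_q(x')$, with $V_q$ as in (5.2). The last estimate in the proof of Theorem 5.1 applies in dimension $d-1$. □

Thus, for a box, a fixed horizon and uniformly smooth data, the number of nonadaptive functionals needed lies between the orders $\varepsilon^{-1-(d-1)/s}$ and $\varepsilon^{-1-d/s}$. For $s\ge2$, even the smaller order exceeds the order $\varepsilon^{-d/s}$ that suffices without constraints. We do not know the exact exponent in this case.

## Appendix A. A Borsuk-Ulam theorem for methods with several rounds

We prove Proposition 2.2. As in [15], the idea is to follow the Krasnosel'skii genus from one round to the next. To handle a whole round at once, we use the standard covering of $\mathbb R^k$ by $k+1$ families of small disjoint sets.

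For a compact symmetric set $Z\subset\mathbb S$, let $\gamma(Z)$ be the least $\nu\ge0$ for which some odd continuous map $\mathbb S\to\mathbb R^\nu$ has no zero on $Z$. Then $\gamma(Z)\le N$, and $\gamma(Z)=0$ exactly when $Z=\emptyset$. The Borsuk-Ulam theorem states that $\gamma(\mathbb S)=N$.

**Lemma A.1.** *Let $Z\subset\mathbb S$ be compact and symmetric, and let $v:\mathbb S\to\mathbb R^k$ be continuous. Put $Z_\zeta=\{p\in Z:v(p)=v(-p)=\zeta\}$. Then, for some $\zeta\in\mathbb R^k$,*

$$\gamma(Z)+1\le(k+1)\big(\gamma(Z_\zeta)+1\big).$$

*Proof.* Let $\nu=\max_\zeta\gamma(Z_\zeta)$, and let $Y=\{p\in Z:v(p)=v(-p)\}$, which is compact. For each $\zeta$, choose an odd continuous map $h_\zeta:\mathbb S\to\mathbb R^\nu$ with no zero on $Z_\zeta$. The compact set $v(Y\cap h_\zeta^{-1}(0))$ does not contain $\zeta$. Its complement $U_\zeta$ is therefore an open neighborhood of $\zeta$.

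Take a triangulation of $\mathbb R^k$ whose vertices are colored by $0,\dots,k$, with distinct colors in each simplex. A barycentric subdivision of a regular triangulation has this property. Since $v(Y)$ is compact, we may take it so fine that, whenever the open star of a vertex $e$ meets $v(Y)$, that star lies in some $U_{\zeta(e)}$. Let $\mathcal E$ be the finite set of these vertices, and let $\phi_e$ be the piecewise affine hat function of $e$. For each color $l$, define the odd continuous map

$$H_l(p)=\sum_{e\in\mathcal E\text{ of color }l}\phi_e\Big(\frac{v(p)+v(-p)}2\Big)\,h_{\zeta(e)}(p).$$

Let $p\in Y$. Some vertex $e$ has $\phi_e(v(p))>0$. It belongs to $\mathcal E$, and it is the only such vertex of its color $l$. Since $v(p)\in U_{\zeta(e)}$, we have $h_{\zeta(e)}(p)\ne0$, and so $H_l(p)\ne0$. For $p\in Z\setminus Y$ we have $v(p)-v(-p)\ne0$.

Thus the odd map

$$p\mapsto\big(v(p)-v(-p),\,H_0(p),\dots,H_k(p)\big)$$

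has no zero on $Z$. Hence $\gamma(Z)\le k+(k+1)\nu$. □

*Proof of Proposition 2.2.* Put $Z^0=\mathbb S$. Given $Z^{r-1}$ and $\zeta_1,\dots,\zeta_{r-1}$, apply Lemma A.1 to $Z^{r-1}$ and $v_r(\,\cdot\,;\zeta_1,\dots,\zeta_{r-1})$. This gives $\zeta_r$ and a compact symmetric set $Z^r=(Z^{r-1})_{\zeta_r}$. After $R$ steps,

$$\gamma(Z^R)+1\ge\frac{N+1}P>1.$$

So $Z^R$ is nonempty and symmetric, and all its points have the record $(\zeta_1,\dots,\zeta_R)$. □
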